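\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, hyperref}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}

\begin{document}

\title{Exponential hardness of choosing a tensor network architecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}

A tensor train or a tree tensor network is built on an order or a tree on the input variables. The best choice is NP-hard to find, but this leaves open whether one can efficiently find a choice for which the network is only moderately larger than necessary. We show that the loss can be exponential. Given a sampler of labeled $n$-bit examples, it is NP-hard to tell whether the labels are computed by a tensor train of bond dimension $2$ in some order, or whether every bounded network of bond dimension $2^{n^{1-\epsilon}}$, on every tree, has exponentially small correlation with them. An almost exponential loss remains when the target function is known on all inputs: under the exponential time hypothesis, no polynomial-time algorithm finds a tree of bond dimension $2^{n^{\delta/\log\log n}}$ for every function that has an order of bond dimension $n$.

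\end{abstract}

\section{Introduction}

Many models in machine learning combine their inputs along a line or a tree. Examples are tensor trains \cite{Ose11, SS16}, ordered binary decision diagrams (OBDDs), and convolutional arithmetic circuits, in which the tree is the pooling geometry \cite{CS17}. The cost of such a model is governed by its bond dimension, or number of channels. The same function may need a constant bond dimension on one tree and an exponential one on another.

When the data do not come with a natural geometry, the tree has to be learned. Finding the optimal order or tree is NP-hard, even up to a constant factor \cite{Sie02, BDGT24, RS25, BO26}. A learner, however, does not need the optimum. It would be content with a polynomially or even quasi-polynomially larger network, and with one that predicts only slightly better than chance. The question is whether any guarantee of this kind is possible.

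In this paper, we answer the question in the negative, in three settings. In the first, the learner sees labeled examples from an arbitrary distribution. We prove NP-hardness of the gap between bond dimensions $2$ and $2^{n^{1-\epsilon}}$ (Theorem \ref{t1}). Both ends are essentially optimal. The lower bound also holds for decomposable sum-product networks and for branching programs that read each variable a bounded number of times, neither of which is tied to a single tree.

In the second setting, the algorithm is given the entire target function as an arithmetic formula and has to represent it exactly. This contains the order-finding problem of Ref. \cite{BDGT24}. We prove hardness of the gap between $n$ and $2^{n^{\Omega(1/\log\log n)}}$ (Theorem \ref{t2}). In the third, the algorithm has the same knowledge but needs only a weak approximation under the uniform distribution. Here we obtain the gap between $n$ and $n^{\Omega(\log n/\log\log n)}$ (Theorem \ref{t3}).

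The last two results assume the exponential time hypothesis (ETH), in the equivalent form that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ \cite{IPZ01}. Logarithms are to base $2$.

\section{Cuts and ranks} \label{s2}

In this section, we fix the notation and collect three standard facts.

For $f,h:\{0,1\}^n\to\mathbb R$, let $\langle f,h\rangle=\E[fh]$ and $\|h\|^2=\E[h^2]$ under the uniform distribution. For a set $A$ of variables with complement $\bar A$, the \emph{rank of $h$ across the cut} $(A,\bar A)$ is the rank of the matrix of its values, with rows indexed by $x_A$ and columns by $x_{\bar A}$.

A tensor train of bond dimension $D$ in the order $\pi$ is a function $M_1(x_{\pi(1)})\cdots M_n(x_{\pi(n)})$, where the matrices have at most $D$ rows and columns and the product is a scalar. By a \emph{tree} we mean a tree of maximum degree at most $3$ whose leaves are the variables. Deleting an edge defines a \emph{cut of the tree}. A tree tensor network of bond dimension $D$ has an index with at most $D$ values on each edge and a tensor at each node. The tensor depends on the incident indices and, at a leaf, on the variable. The output is the product of the tensors, summed over all indices.

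\begin{lemma} [\cite{Ose11, SDV06, Gra10}] \label{l1}
A function has a tensor train of bond dimension $D$ in a given order if and only if its rank across every prefix of the order is at most $D$. It has a tree tensor network of bond dimension $D$ on a given tree if and only if its rank across every cut of the tree is at most $D$.
\end{lemma}

In particular, a tensor train with $D\ge2$ is a tree tensor network of the same bond dimension. Call a cut \emph{balanced on} a set $W$ if each side contains at least a third of $W$.

\begin{lemma} \label{l2}
For every set $W$ of at least two variables, every tree has a cut balanced on $W$.
\end{lemma}

\begin{proof}
Otherwise, direct each edge towards the side with more than two thirds of $W$. Some node has no outgoing edge. It is not a leaf, and each of its at most three branches holds less than a third of $W$, which is impossible.
\end{proof}

For disjoint sets $S,T$ of variables, an \emph{inner product of rank $r$} is a function
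\begin{equation}
\chi(x_S,x_T)=(-1)^{x_S^\top Mx_T}\phi(x_S)\psi(x_T),
\end{equation}
where $M$ has rank $r$ over $\F_2$ and $\phi,\psi$ take values $\pm1$.

\begin{lemma} \label{l3}
Let $\chi$ be an inner product of rank $r$, and let $h(x_S,x_T)$ have rank at most $D$. Then
\begin{equation}
|\langle h,\chi\rangle|\le\sqrt{D2^{-r}}\,\|h\|.
\end{equation}
If $h\chi>0$ everywhere, then $D\ge2^{r/2}$.
\end{lemma}

\begin{proof}
Up to signs and permutations of the rows and columns, the matrix of $\chi$ is the tensor product of a Hadamard matrix of order $2^r$ and an all-ones matrix. Its spectral norm is therefore $2^{-r/2}$ times its Frobenius norm. The trace norm of the matrix of $h$ is at most $\sqrt D$ times its Frobenius norm, and the first claim follows by duality. The second is Forster's theorem \cite{For02}: a real matrix with the signs of a $\pm1$ matrix has rank at least the ratio of the Frobenius and spectral norms of the latter.
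\end{proof}

\section{Learning from examples} \label{s3}

In this section, we prove the exponential gap for classification under an arbitrary distribution.

Fix an integer $k\ge1$. A \emph{predictor of size $s$} is a function $h:\{0,1\}^n\to[-1,1]$ of one of the following kinds.

\emph{Kind 1}. A tree tensor network of bond dimension at most $s$, on any tree.

\emph{Kind 2}. A function $2P-1$, where $P$ is computed by a decomposable sum-product network with at most $s$ gates. The input gates are nonnegative constants and the functions $x_i,1-x_i$. Every other gate is a sum or a product of two gates. The \emph{scope} of a gate is the set of variables below it, and the two factors of a product must have disjoint scopes.

\emph{Kind 3}. A read-$k$ branching program with at most $s$ nodes. This is a directed acyclic graph with a source and with sinks labeled $\pm1$. Every non-sink node tests a variable and has one outgoing edge for each value. No directed path tests a variable more than $k$ times.

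Each kind is closed under fixing variables, without increase in size.

\begin{theorem} \label{t1}
Fix $k\ge1$ and $0<\epsilon<1$, and let $s=2^{n^{1-\epsilon}}$. Given a circuit that samples a distribution $\mu$ of pairs $(w,y)\in\{0,1\}^n\times\{\pm1\}$, it is NP-hard to distinguish the following cases.

(Yes) $y=f(w)$ with probability $1$, where $f$ is a $\pm1$-valued tensor train of bond dimension $2$ in some order.

(No) $|\E_\mu[y\,h(w)]|\le1/s$ for every predictor $h$ of size $s$.
\end{theorem}

Every function has bond dimension at most $2^{n/2}$. At the other end, the $\pm1$-valued functions of bond dimension $1$ are signed parities, which are learned by Gaussian elimination. By linearity, the bound in the No case extends to convex combinations of predictors, each with its own tree.

The proof needs a source of hardness and a function that no predictor can approximate. The source is the usual linearization of label cover \cite{ABSS97}.

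\begin{lemma} \label{l4}
For every $K\ge2$ there is a constant $L$ such that the following problem is NP-hard. The input is a linear system $Ba=c$ over $\F_2$ whose unknowns are partitioned into groups of size at most $L$. In the Yes case, some solution has exactly one $1$ in each group. In the No case, every solution has at least $K$ ones in some group.
\end{lemma}

\begin{proof}
A label cover instance is a bipartite graph with a map $\pi_e$ for each edge $e=(u,v)$. The edge is satisfied if $\pi_e$ sends the label of $u$ to that of $v$. For label sets of a suitable constant size, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which every labeling satisfies less than a $1/K$ fraction \cite{ALM+98, Raz98}.

Introduce a group of unknowns $a_{u,\alpha}$ for each vertex $u$, indexed by its labels. Require that each group sum to $1$, and that $a_{v,\beta}=\sum_{\alpha:\pi_e(\alpha)=\beta}a_{u,\alpha}$ for each edge $e=(u,v)$ and label $\beta$. A labeling that satisfies all edges gives a solution with one $1$ per group. Conversely, take a solution with fewer than $K$ ones per group, and label each vertex independently and uniformly from its support. Every label in the support of $v$ has a preimage in the support of $u$, so each edge is satisfied with probability greater than $1/K$.
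\end{proof}

For a graph $G$ whose vertices are variables, let $\chi_G(x)=\prod_{uv\in E(G)}(-1)^{x_ux_v}$. Suppose that $G$ has maximum degree at most $d$, and that $e$ edges join two disjoint sets $S,T$. The $S\times T$ block of the adjacency matrix has rank $r\ge e/d^2$ over $\F_2$. Indeed, $r$ of its rows span all others, so at most $rd$ columns are nonzero, and each contains at most $d$ ones. Once the variables outside $S\cup T$ are fixed, $\chi_G$ is an inner product of rank $r$. Thus, if $|h|\le1$ and every such fixing leaves $h$ with rank at most $D$ across $(S,T)$, Lemma \ref{l3} gives
\begin{equation} \label{edges}
|\langle h,\chi_G\rangle|\le\sqrt D\,2^{-e/(2d^2)}.
\end{equation}

From now on, $G$ is a $d$-regular graph on $N\ge8k$ vertices whose second largest eigenvalue is at most $d/(4k)$. For a constant $d=d(k)$, such graphs can be constructed in time $\poly N$, with $N$ within a constant factor of any large prescribed value \cite{LPS88}. Applying the adjacency matrix to the indicator vector of a set $X$ shows that the number of edges inside $X$ is at most
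\begin{equation} \label{mix}
\frac{d|X|}2\left(\frac{|X|}N+\frac1{4k}\right).
\end{equation}
Taking $X$ to be the smaller side, we see that at least $dN/12$ edges cross every balanced cut.

\begin{lemma} \label{l5}
Let $\gamma=4^{-k}/(8d)$. Every predictor $h$ of size $s$ on the vertices of $G$ satisfies
\begin{equation}
|\langle h,\chi_G\rangle|\le(2s)^{8k^2}2^{-\gamma N}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Kind 1}. Lemmas \ref{l1}, \ref{l2} and Eq. (\ref{edges}) give the bound $\sqrt s\,2^{-N/(24d)}$.

\emph{Kind 2}. We use the decomposition of Refs. \cite{RY11, MM14}. If the scope of the output exceeds $2N/3$, repeatedly descend to the child with the larger scope until reaching a gate $g$ whose scope has size in $(N/3,2N/3]$. At most one factor of any product lies above $g$ or equals it, and the scope of the other factor is then disjoint from that of $g$. Hence $P=gg'+P'$, where $g'\ge0$ does not depend on the scope of $g$, and $P'$ is computed by the network with $g$ replaced by $0$. Continue with $P'$. After at most $s$ steps, the remainder depends on at most $2N/3$ variables.

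Thus $P$ is a sum of at most $s+1$ nonnegative terms, each of rank at most $1$ across some balanced cut. Each term is at most $P\le1$. Applying Eq. (\ref{edges}) to these terms and to the constant $1$ gives the bound $(2s+3)2^{-N/(24d)}$.

\emph{Kind 3}. We divide computations into segments as in Ref. \cite{BRS93}. Constant functions are of Kind 1, so assume that the source is not a sink. Let $X(u,v)$ be the set of variables tested on some path from $u$ to $v$, not counting the test at $v$. Follow the computation on an input, starting at the source $v_0$. Let $e_i=(u_i,v_i)$ be the first edge after $v_{i-1}$ such that $v_i$ is a sink or $|X(v_{i-1},v_i)|>N/(8k)$. Call the sequence $e_1,e_2,\ldots$ the \emph{trace} of the input. Paths can be concatenated, so each variable lies in at most $k$ of the sets $X(v_{i-1},v_i)$. A trace therefore has at most $8k^2$ edges, and there are at most $(2s)^{8k^2}$ traces. The trace determines the output.

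Fix a trace. Let $X_i\subseteq X(v_{i-1},v_i)$ consist of $X(v_{i-1},u_i)$ and the variable tested at $u_i$, so that $|X_i|\le N/(8k)+1\le N/(4k)$. Since $X(v_{i-1},\cdot)$ only grows along a path, an input has this trace if and only if its computation traverses all the edges $e_i$. The indicator of the trace is thus $\prod_ig_i$, where $g_i$ indicates that the computation started at $v_{i-1}$ traverses $e_i$, and depends only on $X_i$.

By Eq. (\ref{mix}) and $\sum_i|X_i|\le kN$, at most $dN/4$ edges of $G$ lie inside some $X_i$. At least $dN/4$ edges do not. Add a singleton set, with $g_i=1$, for each variable in no $X_i$. Color the sets red or blue independently at random. Let $S$ consist of the variables all of whose sets are red, and $T$ of those all of whose sets are blue. An edge inside no $X_i$ joins $S$ to $T$ with probability at least $4^{-k}$, so some coloring gives at least $4^{-k}dN/4$ such edges. The red factors do not depend on $T$, and the blue factors do not depend on $S$. Equation (\ref{edges}) with $D=1$ bounds the contribution of the trace by $2^{-\gamma N}$.
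\end{proof}

\begin{proof} [Proof of Theorem \ref{t1}]
Let $K=2d-1$, and take an instance of Lemma \ref{l4} with a sufficiently large number $m$ of unknowns. Choose $G$ with $N=\Theta(m^{2/\epsilon})$, and greedily partition its edges into $K$ matchings.

For each set $J$ of $K$ unknowns from the same group, create a \emph{block} of $N$ bits that carries a copy of $G$. Distribute the $K$ matchings of this copy among the $K$ unknowns in $J$, one each. Let $x$ denote the bits of all blocks. Define $Q(x)\in\F_2^m$ by letting $Q_j(x)$ be the sum of $x_ux_v$ over all edges $uv$ given to the unknown $j$.

To sample from $\mu$, draw $x$ uniformly, draw a uniform vector $\lambda$ with one bit per equation, and output
\begin{equation}
w=(x,z),\qquad z=Q(x)+B^\top\lambda\in\F_2^m,\qquad y=(-1)^{c\cdot\lambda}.
\end{equation}
The input length is $n=O(mN)$, so both $m$ and $\log s=n^{1-\epsilon}$ are $o(N)$. For $a\in\F_2^m$, let
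\begin{equation}
\chi_a(x,z)=(-1)^{a\cdot(z+Q(x))}.
\end{equation}

If $Ba=c$, then $\chi_a(w)=y$ on every example. In the Yes case, choose a solution with one $1$ per group. It selects at most one matching in each block, so $\chi_a$ is a product of factors $(-1)^{z_j}$ and $(-1)^{x_ux_v}$ on disjoint variables. In an order that puts matched bits next to each other, a prefix splits at most one factor. By Lemma \ref{l1}, $\chi_a$ has bond dimension $2$.

For the No case, expand $h(x,z)=\sum_a\hat h_a(x)(-1)^{a\cdot z}$. Averaging over $\lambda$ removes the terms with $Ba\ne c$, and hence
\begin{equation} \label{fourier}
\E_\mu[y\,h(w)]=\sum_{a:Ba=c}\E_x\left[\hat h_a(x)(-1)^{a\cdot Q(x)}\right]=\sum_{a:Ba=c}\langle h,\chi_a\rangle.
\end{equation}
Every solution $a$ equals $1$ on some set $J$ of $K$ unknowns in one group. After the variables outside the block of $J$ are fixed in any way, $\chi_a$ becomes $\pm\chi_G$. Lemma \ref{l5} then yields
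\begin{equation}
|\E_\mu[y\,h(w)]|\le2^m(2s)^{8k^2}2^{-\gamma N}\le1/s.\qedhere
\end{equation}
\end{proof}

\begin{corollary} \label{c1}
Consider examples from an arbitrary distribution, labeled by a $\pm1$-valued tensor train of bond dimension $2$ in an unknown order. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner achieves either of the following with probability $2/3$.

(a) It outputs a read-$k$ branching program with error at most $1/2-1/\poly n$.

(b) It outputs a tree on which some $[-1,1]$-valued network of bond dimension $s=2^{n^{1-\epsilon}}$ has correlation greater than $1/s$ with the label.
\end{corollary}

\begin{proof}
Run the learner on the distribution $\mu$ constructed above. For (a), check that the output is read-$k$ and estimate its error on fresh examples. This distinguishes the two cases of Theorem \ref{t1}, so $\mathrm{NP}\subseteq\mathrm{BPP}$ and hence $\mathrm{NP}=\mathrm{RP}$.

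For (b), find for each block a cut of the tree that is balanced on it. At least $dN/12$ edges cross the cut, so one of the matchings has at least $N/24$ crossing edges. Mark the unknown to which this matching was given. Every set $J$ now contains a marked unknown, so each group has fewer than $K$ unmarked ones. Accept if $Ba=c$ has a solution that vanishes on the marked unknowns. This never happens in the No case.

If we reject, every solution $a$ equals $1$ on a marked unknown. The matchings in a block are edge-disjoint, so on the corresponding block $a$ selects a subgraph of $G$ with at least $N/24$ crossing edges. By Eqs. (\ref{edges}) and (\ref{fourier}), every network as in (b) then has correlation at most $2^m\sqrt s\,2^{-N/(48d^2)}\le1/s$. Thus we accept whenever the learner succeeds.
\end{proof}

The difficulty of these instances lies entirely in the architecture. Given the right order, Gaussian elimination on the monomials $w_i$ and $w_iw_{i+1}$ finds a consistent tensor train of bond dimension $2$.

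\section{Exact representation} \label{s4}

In this section, we show that a good tree remains hard to find when the target is completely known. The preceding reduction does not apply, because the values of its target outside the support of $\mu$ would reveal the solution $a$.

Call $f:\{0,1\}^n\to\{\pm1\}$ an \emph{explicit target} if it has a tensor train of bond dimension at most $n$ in some unknown order, and its multilinear extension is given as an arithmetic formula of size $\poly n$. With such a formula one can evaluate $f$, average it over any subcube, and test equivalence with a proposed network by evaluating both at random points.

\begin{theorem} \label{t2}
Consider the task of finding, for an explicit target $f$, a tree on which $f$ has bond dimension at most $D$. There is a constant $\delta>0$ such that the following hold.

(a) Under ETH, no polynomial-time algorithm achieves $D=2^{n^{\delta/\log\log n}}$.

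(b) Unless NP has quasi-polynomial-time algorithms, no quasi-polynomial-time algorithm achieves $D=2^{2^{(\log n)^{1-\epsilon}}}$, for any fixed $0<\epsilon<1$.

(c) Under ETH, no algorithm achieves $D=2^{2^{\delta\sqrt{\log n}}}$ in time $D$.

The same holds if the network is only required to have the sign of $f$ at every input.
\end{theorem}

We first construct a gadget in which a satisfying assignment lets every cut cross at most one of two connections, whereas without one some cut crosses both. We then replace each connection by a copy of the gadget, $t$ times. The lower bound on the rank is squared at each level, while the upper bound is only multiplied by the size of the gadget.

An \emph{arc} is an ordered pair of vertices, and a \emph{quartet} is a pair of arcs on four distinct vertices. A linear order \emph{respects} a quartet if both arcs point forward and one ends before the other starts. A two-coloring \emph{violates} a quartet if each of its arcs has endpoints of different colors.

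\begin{lemma} \label{l6}
Given a 3-CNF formula $\Phi$ with $m$ clauses and an integer $p\ge2$, one can construct in time $\poly(m,p)$ a list of $O(p^4m)$ quartets, whose vertices include terminals $u_1,\ldots,u_p,v_1,\ldots,v_p$, with the following properties.

(i) If $\Phi$ is satisfiable, some order with $u_1<\cdots<u_p<v_1<\cdots<v_p$ respects all quartets.

(ii) Suppose that a coloring gives two of the $u_i$ one color and two of the $v_i$ the other, and violates no quartet. Then a satisfying assignment can be read off from it.
\end{lemma}

\begin{proof}
First let $p=2$. The \emph{main} vertices are $\mathbf0:=u_1$, $\mathbf1:=v_2$, one vertex for each literal, and one vertex $w_C$ for each clause. For each variable $\xi$ and each clause $C=\ell_1\vee\ell_2\vee\ell_3$, consider the conditions
\begin{equation} \label{cond}
(\mathbf0=\xi\ \text{ or }\ \mathbf0=\neg\xi),\qquad(\ell_1=\mathbf1\ \text{ or }\ w_C=\mathbf1),\qquad(\ell_2=w_C\ \text{ or }\ \ell_3=w_C)
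\end{equation}
on the colors. Suppose that they all hold and that $\mathbf0,\mathbf1$ have colors $0,1$. Then the literals of color $1$ are consistent and meet every clause, so they give a satisfying assignment. Conversely, a satisfying assignment extended by $w_C=\ell_2\vee\ell_3$ fulfills all conditions. Under this coloring, the left side of every equation in (\ref{cond}) is at most its right side.

For each condition, create fresh copies $o_1,o_2,o_3,o_4$ of its four terms, in the order written, and add the quartet $\{(o_1,o_2),(o_3,o_4)\}$. For each copy $o$ of a main vertex $\alpha$, add the quartet $\{(\alpha,o),(u_2,v_1)\}$.

In (ii), name the colors so that $u_1,u_2$ have color $0$. The endpoints of $(u_2,v_1)$ differ, so every copy has the color of its original. Hence all conditions hold.

For (i), color the main vertices and their copies by a satisfying assignment. In each condition, select an equation that holds. Call its two copies \emph{outer} and the other two \emph{inner}. Arrange the vertices as
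\begin{equation}
\text{main}_0<\text{outer}_0<\text{inner}_0<u_2<v_1<\text{main}_1<\text{inner}_1<\text{outer}_1,
\end{equation}
where the subscript is the color. Within a class, list the copies from each condition by increasing index. All arcs point forward. An outer arc lies before or after all inner copies, and an arc $(\alpha,o)$ lies before $u_2$ or after $v_1$. Thus all quartets are respected.

For general $p$, take a fresh instance of this construction on the terminals $u_i,u_{i'},v_j,v_{j'}$ for all $i<i'$ and $j<j'$. Property (ii) follows by looking at the appropriate instance. The instances share only terminals, and their orders agree with the prescribed order of the terminals, so they can be merged to prove (i).
\end{proof}

We now describe the target. It depends on integers $1\le t\le m$ and $b\ge5$. Apply Lemma \ref{l6} with $p=12t$, and repeat quartets until their number $R$ is a power of $2$. Then $R\ge\max\{16,m\}$ and $R=\poly m$.

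A \emph{bundle} of level $0$ is a list $U$ of $2^b$ bits $x_\eta$, indexed by $\eta\in\F_2^b$. Its \emph{value} is $\nu(U)=\sum_\eta x_\eta\eta\in\F_2^b$. A bundle of level $i\ge1$ is the concatenation of $p$ disjoint bundles of level $i-1$, called its children.

A \emph{gadget} of level $i$ on two disjoint bundles $U,V$ of level $i$ is a $\pm1$-valued function of $U$, $V$, and some private variables. The gadget of level $0$ is $(-1)^{\nu(U)\cdot\nu(V)}$. For $i\ge1$, assign the children of $U$ to $u_1,\ldots,u_p$, the children of $V$ to $v_1,\ldots,v_p$, and fresh bundles of level $i-1$ to the other vertices. On the two arcs of the $j$th quartet, build gadgets $g_j,g'_j$ of level $i-1$ with fresh private variables. Note that $g_j$ and $g'_j$ have no variable in common. Finally, add a \emph{selector} $\sigma\in\{1,\ldots,R\}$, encoded in $\log R$ fresh bits. The gadget is
\begin{equation} \label{gadget}
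\sum_{j=1}^R[\sigma=j]\,g_jg'_j.
\end{equation}

Let $f$ be a gadget of level $t$. Each level multiplies the number of variables by at most $3R$. After adding dummy variables, we may assume that $f$ has exactly
\begin{equation}
n_0=2^{b+1}(3R)^t
\end{equation}
variables. Its multilinear extension has a formula of size $\poly n_0$, constructible in time $\poly n_0$. To see this, combine Eq. (\ref{gadget}) with
\begin{equation}
(-1)^{\nu(U)\cdot\nu(V)}=2^{-b}\sum_{\zeta,\zeta'\in\F_2^b}(-1)^{\zeta\cdot\zeta'}(-1)^{\zeta\cdot\nu(U)}(-1)^{\zeta'\cdot\nu(V)},
\end{equation}
in which each of the last two factors is a product of terms $1-2x_\eta$.

\begin{lemma} \label{l7}
If $\Phi$ is satisfiable, then $f$ has a tensor train of bond dimension $2^bR^t$ in some order.
\end{lemma}

\begin{proof}
We prove by induction that the variables of a gadget of level $i$ on $U,V$ have an order with two properties. Its restriction to $U\cup V$ is the list $U$ followed by the list $V$. Moreover, the matrix of the gadget across any prefix has at most $2^bR^i$ distinct rows up to sign. Lemma \ref{l1} then completes the proof.

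For $i=0$, a row is determined up to sign by the contribution of the prefix to $\nu(U)$.

For $i\ge1$, we define the order by placing the variables at distinct points of the real line. Number the vertices $1,2,\ldots$ in the order of Lemma \ref{l6}(i). Place the bits of the bundle of a vertex $\alpha$, in their listed order, in the open interval $(\alpha,\alpha+1)$. The gadget on an arc $(\alpha,\beta)$ has $\alpha<\beta$, so its inductive order agrees with these positions. Realize that order by placing its private variables in $(\alpha,\beta+1)$. Place the selector bits at negative points. The first property holds because the terminals are in the prescribed order.

A prefix that misses a selector bit has at most $R$ rows. For any other prefix, we count the rows separately for each value of $\sigma$ and add up, as is done for boundary configurations in \cite[Lemma 1]{Hua17}. Fix $\sigma=j$. The intervals of $g_j$ and $g'_j$ are disjoint, so one of these factors has all its variables on one side of the cut. It either multiplies each row by a sign, or multiplies all rows entrywise by one fixed vector. The other factor has at most $2^bR^{i-1}$ rows up to sign. Summing over $j$ gives the second property.
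\end{proof}

The same count shows that $f$ has an OBDD of width $2^{b+1}R^t$.

\begin{lemma} \label{l8}
Given the construction above and any tree whose leaves include the variables of $f$, one can find in polynomial time either a satisfying assignment of $\Phi$, or the following: a cut $(A,\bar A)$ of the tree, values for $2^t-1$ selectors, and sets $S\subseteq A$, $T\subseteq\bar A$ of non-selector bits. With these selector values, and any values of the remaining variables outside $S\cup T$, the function $f$ is an inner product of rank at least $2^t(b-4)$ on $(S,T)$.
\end{lemma}

\begin{proof}
Let $U,V$ be the two bundles of $f$, and take a cut balanced on $U$. Let $Z$ be either side of it. A bundle of level $0$ is \emph{$Z$-heavy} if at least a quarter of its bits lie in $Z$. A bundle of higher level is $Z$-heavy if at least two of its children are. Since $p\ge3$, every bundle is heavy for at least one side. By induction, a bundle of level $i$ that is not $Z$-heavy has less than a $1/4+i/p$ fraction of its bits in $Z$. As $1/4+t/p=1/3$, the bundle $U$ is heavy for both sides.

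Call a gadget \emph{split} if one of its bundles is $A$-heavy and the other is $\bar A$-heavy. We have just seen that $f$ is split. In a split gadget of positive level, color every vertex by a side for which its bundle is heavy. This can be done so that two of the $u_i$ receive one side and two of the $v_i$ receive the other. By Lemma \ref{l6}(ii), we obtain a satisfying assignment or a violated quartet $j$. In the latter case, both $g_j$ and $g'_j$ are split. Set the selector to $j$ and continue in both.

If no assignment is found, we have set $2^t-1$ selectors, and $f$ has become a product of $2^t$ split gadgets of level $0$ on disjoint variables. In each of them, put into $S$ the bits of the $A$-heavy bundle that lie in $A$, and into $T$ the bits of the other bundle that lie in $\bar A$. Each of these two sets has at least $2^{b-2}$ indices, which span a subspace of $\F_2^b$ of dimension at least $b-2$. By Sylvester's rank inequality, the matrix $(\eta\cdot\eta')$ between the two sets of indices has rank at least $b-4$. Fixing the other bits adds only affine terms to the exponent. The matrix $M$ of the product is block diagonal with $2^t$ such blocks.
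\end{proof}

\begin{proof} [Proof of Theorem \ref{t2}]
Let $b=5$ and $n=n_0$, so that $\log n=\Theta(t\log m)$. If $\Phi$ is satisfiable, $f$ is an explicit target by Lemma \ref{l7}. Suppose that an algorithm returns a tree on which a network of bond dimension $D<2^{2^{t-1}}$ has the sign of $f$. By Lemmas \ref{l1} and \ref{l3}, the second outcome of Lemma \ref{l8} is impossible, so we obtain a satisfying assignment. Running the algorithm with a clock therefore decides satisfiability. It remains to choose $t$.

For (a), let $t=\lceil\sqrt m\,\rceil$. Then $\poly n=2^{o(m)}$ and $t=\Theta(\log n/\log\log n)$.

For (b), let $t=\lceil(\log m)^{1/\epsilon}\rceil$. Then $n$ is quasi-polynomial in $m$, and $\log n=O(t^{1+\epsilon})$ implies $(\log n)^{1-\epsilon}=o(t)$.

For (c), let $t=\lceil\log m\rceil$. Then $\log n=O(\log^2m)$, so that $D\le2^{\sqrt m}$ for small $\delta$.
\end{proof}

\section{Uniform distribution} \label{s5}

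In this section, we relax exact representation to weak approximation under the uniform distribution. The inputs exhibited by Lemma \ref{l8} are rare, and we make them typical by taking many independent copies of the gadget.

\begin{theorem} \label{t3}
Under ETH, there is a constant $\delta>0$ such that the following holds for $\kappa=\delta\log n/\log\log n$. No algorithm running in time $n^\kappa$ finds, for every explicit target $F$, a tree on which some nonzero network $h$ of bond dimension at most $n^\kappa$ satisfies
\begin{equation} \label{weak}
\langle F,h\rangle\ge n^{-\kappa}\|h\|.
\end{equation}
\end{theorem}

Since the formula for $F$ answers membership queries, this is also a lower bound for weak learning with queries, whenever the hypothesis is a tree tensor network.

\begin{proof}
Let $t=\lceil(\log m)/3\rceil$ and $K=2^t$. Choose $b$ so that $q:=2^b=R^{2K}$. Let $F$ be the product of $q$ copies of $f$ on disjoint variables. It has $n=qn_0$ variables, and $q^2\le n\le q^3$. If $\Phi$ is satisfiable, concatenating the orders of Lemma \ref{l7} shows that $F$ is an explicit target.

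Given a tree, apply Lemma \ref{l8} to each copy, and suppose that no satisfying assignment is found. Say that a copy is \emph{hit} if its selectors take the values returned by the lemma. On a uniformly random input, the copies are hit independently, each with probability $R^{1-K}\ge q^{-1/2}$. The probability that none is hit is at most $e^{-\sqrt q}\le q^{-K/2}$, where we used $R^K\ge K^2\ln R$. By the Cauchy--Schwarz inequality, this event contributes at most $q^{-K/4}\|h\|$ to $\langle F,h\rangle$.

Now fix all selectors so that some copy is hit. Take the sets $S,T$ of the first such copy, and fix all variables outside them. Then $F$ is an inner product of rank at least $K(b-4)\ge Kb/2$, while a network $h$ of bond dimension $D$ has rank at most $D$ across $(S,T)$. Applying Lemma \ref{l3} and averaging over the fixed variables, again with the Cauchy--Schwarz inequality, we get in total
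\begin{equation}
\langle F,h\rangle\le(\sqrt D+1)\,q^{-K/4}\|h\|\le2\sqrt D\,n^{-K/12}\|h\|.
\end{equation}
For $D\le n^{K/20}$ and large $m$, the right-hand side is less than $n^{-K/20}\|h\|$.

We have $\log n=\Theta(K\log m)$ and $K=\Theta(m^{1/3})$, so $K=\Theta(\log n/\log\log n)$. Hence $\kappa\le K/20$ for small $\delta$, and any tree on which Eq. (\ref{weak}) can be achieved yields a satisfying assignment. The total running time is $n^{O(K)}=2^{o(m)}$, which contradicts ETH.
\end{proof}

The reductions for Theorems \ref{t2} and \ref{t3} produce an assignment that can be checked. They therefore apply to randomized algorithms under the randomized versions of the assumptions.

\section{Discussions}

The choice of a variable order was first studied for OBDDs. It is NP-hard \cite{BW96}, even up to any constant factor in size \cite{Sie02}. Ref. \cite{GG95} gave a query learning algorithm for a given order and related learning in the best order to this approximation problem. For an unknown order, Ref. \cite{Nak00} showed that width $2$ is learnable with queries, whereas width $3$ is not efficiently learnable from proper equivalence queries alone. Ref. \cite{Sie99} excluded approximation schemes for the smallest read-once branching program consistent with a sample. The targets in Theorem \ref{t1} are OBDDs of width $4$, so the theorem gives an exponential gap for learning both of these models.

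In algebraic complexity, tensor trains are called read-once oblivious algebraic branching programs. Ref. \cite{BDGT24} proved that order finding is NP-hard by a reduction from cutwidth, which also transfers the conditional constant-factor inapproximability of cutwidth. Ref. \cite{RS25} proved NP-hardness for every constant factor in the bond dimension, and Ref. \cite{BO26} did so for the storage of a tree tensor network. To our knowledge, these were the strongest previous lower bounds on choosing the order or tree of a tensor network. On the positive side, the order can be found for generic tensor trains \cite{BDGT24}, and the tree can be found from copies of a quantum state under a gap assumption \cite{Coh26}. Our results show that, for classical algorithms on general instances, allowing a much larger network does not substitute for such assumptions.

For a fixed order, the smallest consistent automaton is NP-hard to approximate within any polynomial \cite{PW93}, and automata are hard to learn by any hypothesis under cryptographic assumptions \cite{KV94}. Theorem \ref{t1} isolates a different obstacle, since its instances are easy once the order is known. Its gap can be exponential because the distribution is given by a sampler, whereas an explicit list of examples can always be memorized.

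Several ingredients have precedents. Hirahara \cite{Hir22} proved NP-hardness of learning programs by sharing a secret label and masking the shares with hard functions. The distribution in Sec. \ref{s3} has the same form, but its masks are individually of bond dimension $2$ and become exponentially hard when added together. Quartet constraints on trees were shown to be NP-hard in Ref. \cite{Ste92}, and recursive replacement of arcs was used for min-max network problems in Ref. \cite{KZ09}. What makes the recursion effective in Sec. \ref{s4} is that each gadget carries its own selector. A good order then has to remember only $t$ selectors at a time, out of the $2^t-1$ that are active.

Finally, we list what remains open. Theorem \ref{t1} bounds the expected margin of a real-valued network, but not the accuracy of its sign. We do not know whether the exponent $n^{\delta/\log\log n}$ in Theorem \ref{t2} can be raised to $n^\delta$. Nor do we know whether Theorem \ref{t3} is close to tight, that is, whether a quasi-polynomial approximation under the uniform distribution can be found in quasi-polynomial time.

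\end{document}
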